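\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\p{{\boldsymbol p}}
\def\X{{\boldsymbol X}}
\def\Y{{\boldsymbol Y}}
\def\Bin{{\rm Bin}}
\def\Be{{\rm Beta}}
\def\ua{{\underline a}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }

\begin{document}
\title{The Cost of Making Aggregated Observations Useful at Every Sample Size in Bayesian Multinomial Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayes estimation of a table with $1+m$ rows under the entropy loss, from $N$ fully classified observations and $N'$ observations classified by row only. We ask how much accuracy is lost if the prior of the row probabilities is chosen so that the aggregated observations reduce the risk at every parameter value whenever $N\ge N_0$. We construct stick-breaking priors with $N_0=1$ whose maximum risk for the row probabilities has the minimax order $\log(1+m/M)$, where $M=N+N'$. We then show that this is impossible for priors given by a complete binary tree with independent symmetric beta splits whose parameters are bounded away from zero, a class that contains the Jeffreys prior. In that class, for $1\le N_0\le 1+m$ and as $M\to\infty$, the smallest attainable maximum risk has the exact order $(m/M)\log\{2(1+m)/N_0\}$.

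\par\vspace{4mm}
{\it Key words and phrases:\ aggregated data, dominance, entropy loss, minimax rate, P\'olya tree, stick-breaking prior.}
\end{abstract}

\section{Introduction}
Additional data need not reduce the frequentist risk of a Bayes estimator. Hamura (2022) examined this for a table with $1+m$ rows and $1+n$ columns, when $N$ fully classified observations are supplemented by $N'$ observations classified by row. For the Jeffreys prior and $n\ge3$, he proved that using the aggregated data gives a dominating estimator if $N$ or $N'$ is large enough. He also remarked that, with $N'=1$, dominance fails if $N=1$ or if the table is large relative to $N$. Fan, Liu, Perin and McCormick (2023) gave large-sample extensions to Dirichlet priors with mass at least $2$ in every group of cells.

The question is one about monotone learning curves, which are reviewed by Viering and Loog (2023). Bousquet et al.\ (2022) showed that classification rules can be made monotone at little cost, by a modification that is not Bayesian. Sellke and Yin (2025) proved monotonicity of the Kullback-Leibler risk of the maximum likelihood estimator in Gaussian and gamma models.

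In this paper, we study what it costs to remove the sample size conditions by changing the prior of the row probabilities. Some measure of cost is needed, because a point mass prior is never harmed by data. We use the maximum risk for the row probabilities based on $M=N+N'$ observations. Its minimax value is asymptotically $m/(2M)$ as $M\to\infty$ (Braess and Sauer (2004)) and $\log(m/M)$ as $M/m\to0$ (Paninski (2004)).

Theorem \ref{thm:stick} gives stick-breaking priors for which dominance holds for all $m,n,N,N'\ge1$ and the maximum risk has the minimax order. With another choice of their parameters, the risk is nowhere larger than that of Hamura's estimator by more than $C_n/M+O(m^2n^2/M^2)$, where $C_n$ is free of $m$. Theorems \ref{thm:lower} and \ref{thm:match} concern balanced P\'olya trees with parameters bounded away from zero. For these, dominance for all $N\ge N_0$, where $N_0\le1+m$, costs a factor of exact order $\log\{2(1+m)/N_0\}$ as $M\to\infty$. The results are about orders of magnitude, and our constants are far too large for practical use.

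\section{Main Results}
\subsection{The problem}
Let $m,n\ge1$ and let $\p=(p_{i,j})$, $0\le i\le m$, $0\le j\le n$, range over the open simplex $\Theta$. Put $p_i=\sum_jp_{i,j}$. The data are independent vectors $\X=(X_{i,j})\sim{\rm Multin}(N,\p)$ and $\Y=(Y_i)\sim{\rm Multin}(N',(p_i))$, and we write $X_i=\sum_jX_{i,j}$. The loss is
\[
L(\boldsymbol d,\p)=\sum_{i,j}p_{i,j}\log(p_{i,j}/d_{i,j}).
\]
For a given prior, $\tilde\p$ and $\hat\p$ denote the Bayes estimators based on $\X$ and on $(\X,\Y)$, and
\[
\Delta_\p(N,N')=E_\p[L(\hat\p,\p)]-E_\p[L(\tilde\p,\p)].
\]

\subsection{Bayes estimators}
We place the rows at the leaves of a binary tree with root $o$. An internal node $v$ has depth $|v|$ and children $v0$ and $v1$. Let $p_w$ be the total probability of the rows below a node $w$, and similarly for counts. Each $w\ne o$ has a parameter $\alpha_w>0$, and $A_v=\alpha_{v0}+\alpha_{v1}$. Under a {\it tree prior} (Dennis (1991)),
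\[
\theta_v=p_{v0}/p_v\sim\Be(\alpha_{v0},\alpha_{v1}),\qquad (p_{i,j}/p_i)_{j=0}^n\sim{\rm Dir}(1/2,\dots,1/2),
\]
all independently. We call $v$ {\it symmetric with parameter $a_v$} if $\alpha_{v0}=\alpha_{v1}=a_v$. Sums over $v$ run over internal nodes.

\begin{lem}\label{lem:est}
Let $Z_w=X_w+Y_w$. Then
\[
\hat p_{i,j}=\frac{X_{i,j}+1/2}{X_i+(1+n)/2}\prod_{(v,w)}\frac{Z_w+\alpha_w}{Z_v+A_v},
\]
where the product is over the edges from $o$ to $i$. The risk of $\hat\p$ is $R_{N+N'}(\p)$ plus a term that depends on neither $N'$ nor the tree. Here, with $Z_w\sim\Bin(M,p_w)$, the {\rm row risk} is
\begin{equation}\label{eq:R}
R_M(\p)=\sum_ip_iE\Big[\log\frac{p_i(M+A_o)}{Z_i+\alpha_i}\Big]+\sum_{v\ne o}p_vE\Big[\log\frac{Z_v+A_v}{Z_v+\alpha_v}\Big].
\end{equation}
If every $\alpha_w\ge1/3$, then
\begin{equation}\label{eq:Rup}
R_M(\p)\le\frac{A_o}M+\min\Big\{\log3,\frac{2(1+m)}M\Big\}+\sum_{v\ne o}(A_v-\alpha_v)_+\min\Big\{\frac3M,\frac1{\alpha_v}\Big\}.
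\end{equation}
\end{lem}

If $\alpha_w$ is $a$ times the number of rows below $w$, the row probabilities have the ${\rm Dir}(a,\dots,a)$ prior. We denote its row risk by $R^{(a)}_M$. The case $a=(1+n)/2$ is the Jeffreys prior of the table.

\subsection{Risk comparisons}
Let $h_a(x)=\log\{1+1/(x+a)\}$. Let $H_a(z)=z(z-1)h_a(z-2)$ for $z\ge2$, and $H_a(0)=H_a(1)=0$. Distribute $z$ observations among the rows below $v$ with probabilities $p_i/p_v$, and let $n_w$ be the resulting counts. Define
\[
U_v(z)=\sum_uE[H_{\alpha_{u0}}(n_{u0})+H_{\alpha_{u1}}(n_{u1})-H_{A_u}(n_u)],
\]
where $u$ runs over the internal nodes of the subtree with top node $v$. For a leaf, $U=0$. Also define, with $S\sim\Bin(x,\theta)$,
\[
g_a(x,\theta)=\theta^2E[h_a(S)]+(1-\theta)^2E[h_a(x-S)]-h_{2a}(x).
\]

\begin{lem}\label{lem:dec}
We have
\[
\Delta_\p(N,N')=-\sum_{M=N}^{N+N'-1}\frac{U_o(M+2)}{(M+1)(M+2)}.
\]
If $v$ is symmetric, $z\ge2$ and $S\sim\Bin(z,\theta_v)$, then
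\begin{equation}\label{eq:rec}
U_v(z)=z(z-1)g_{a_v}(z-2,\theta_v)+E[U_{v0}(S)+U_{v1}(z-S)].
\end{equation}
\end{lem}

This refines Lemmas 2.2 and 2.3 of Hamura (2022). The next lemma is a quantitative form of his convexity lemma. Put
\[
\phi(t)=\frac{t^2(t-1)}{2(1+t)^3},\qquad \omega(t)=\frac{t^2}{(1+t)^3}.
\]

\begin{lem}\label{lem:node}
Let $a\ge4$, $A=2a$, $T=x+A$ and $\delta=2\theta-1$.
\begin{itemize}
\item[\rm(i)] We have
\[
g_a(x,\theta)\ge\frac{x-A-1}{2T(T+1)(T+2)}+\frac{A^2\delta^2}{2T^3}.
\]
The first term is at least $-1/(2A^2)$. Its product with $(x+1)(x+2)$, denoted by $\psi_A(x)$, is at least $-2/45$.
\item[\rm(ii)] If $X\sim\Bin(x,q)$ and $t=xq/A$, then for an absolute constant $C_0$,
\[
x^2q^2E[g_a(X,\theta)]\ge\phi(t)+(A\delta^2/2-C_0/A)\,\omega(t).
\]
\end{itemize}
\end{lem}

Both of our constructions use the following lemma at the top of the tree. Call a node $w$ {\it mild} if $U_w(z)\ge-1/16$ for all $z$ and $U_w(2)\ge-1/62$. Leaves are mild.

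\begin{lem}\label{lem:top}\hfill
\begin{itemize}
\item[\rm(i)] A symmetric node $v$ with parameter $4$ is mild if, whenever $z'+z''=z$,
\[
U_{v0}(z')+U_{v1}(z'')\ge-\min\{0.52,\,10^{-6}z(z-1)\}.
\]
\item[\rm(ii)] If $o$ is symmetric with parameter $1/3$ and its children are mild, then $U_o(z)\ge1/100$ for all $z\ge3$.
\end{itemize}
\end{lem}

Fix $a\ge1/2$ and $0\le\varepsilon\le1/(4800a)$, and let $J=\lceil2\cdot10^9a^2\rceil$. Consider the tree that splits off one row at a time, so that $\theta_i=p_i/(p_i+\dots+p_m)$ for $0\le i<m$ (Connor and Mosimann (1969)). We take
\begin{equation}\label{eq:prior}
\theta_i\sim\begin{cases}\Be(1/3,1/3),&i=0,\\ \Be(4,4),&i=1,\\ \Be(500,500),&2\le i\le J+1,\\ \Be(a,\,a+1+\varepsilon j),&i=J+1+j,\ j\ge1.\end{cases}
\end{equation}
The linear growth in the last line resembles that in Pitman and Yor (1997).

\begin{thm}\label{thm:stick}
For the prior (\ref{eq:prior}), the following hold for all $m,n,N,N',M\ge1$ and all $\p\in\Theta$.
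\begin{itemize}
\item[\rm(i)] $\displaystyle\Delta_\p(N,N')\le-\frac{N'}{100(N+1)(N+N'+1)}$.
\item[\rm(ii)] $\displaystyle R_M(\p)\le R^{(a)}_M(\p)+\frac{C+\varepsilon m}M+\frac{a^2(1+m)^2}{2M^2}$, where $C$ depends only on $a$.
\item[\rm(iii)] If $\varepsilon>0$, then $R_M(\p)\le C'\log(1+m/M)$, where $C'$ depends only on $a$ and $\varepsilon$.
\end{itemize}
\end{thm}

\begin{remark}\rm
Taking $a=(1+n)/2$ and $\varepsilon=0$ in (ii) gives the comparison with Hamura's estimator stated in the introduction. For $a=0.50922\ldots$, Krichevskiy (1998) showed that $M\sup_\p R_M^{(a)}\to am$ as $M\to\infty$. With this $a$ and $\varepsilon=0$, our limiting maximum row risk is therefore within $2\%$ of the minimax value when $m$ is large. The condition $N\ge1$ cannot be dropped for any prior on $\Theta$: if $N=0$, then $\tilde\p$ has zero risk at the prior mean (see Viering and Loog (2023)).
\end{remark}

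\subsection{Balanced trees}
Let $1+m=2^L$. We call a tree prior {\it balanced} if all leaves have depth $L$ and all internal nodes are symmetric. These are the finite P\'olya trees centred at the uniform distribution on the rows (Lavine (1992)), with parameters that may vary freely from node to node. The Jeffreys prior is one of them.

Let $P_\mu$ denote a Poisson variable with mean $\mu$, and put
\[
r_a(\mu)=E[\log(P_\mu+2a)]-E[\log(2P_{\mu/2}+2a)].
\]
This is the risk of one symmetric split at $\theta=1/2$ when the sample size is Poisson. Part (ii) below shows that the sum of these risks along a path cannot be almost constant in the sample size. Oscillations of this kind are familiar for digital trees (Flajolet, Gourdon and Dumas (1995)), but we need a bound that is uniform in the parameters.

\begin{lem}\label{lem:path}
Fix $\ua>0$. The following hold with constants depending only on $\ua$.
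\begin{itemize}
\item[\rm(i)] For $a\ge\ua$, the function $r_a(\mu)/\mu$ is completely monotone and $r_a(\mu)\asymp\mu/(\mu+a)^2$.
\item[\rm(ii)] For any $L$ and $a_0,\dots,a_{L-1}\ge\ua$, the function $Q(\lambda)=\sum_\ell r_{a_\ell}(2^{-\ell}\lambda)$ satisfies
\[
Q(2\lambda)\le\frac34Q(\lambda)+C\int_\lambda^{2\lambda}|\{sQ(s)\}''|\,ds,\qquad\lambda>0.
\]
\end{itemize}
\end{lem}

\begin{thm}\label{thm:lower}
Let $1+m=2^L$ and $1\le N_0\le1+m$. Suppose that a balanced prior has $a_v\ge\ua>0$ for all $v$, and that $\Delta_\p(N,1)\le0$ for all $\p\in\Theta$ and all $N\ge N_0$. Then, for some $c>0$ depending only on $\ua$,
\[
\liminf_{M\to\infty}M\sup_{\p}R_M(\p)\ \ge\sum_{|v|=L-1}a_v\ \ge\ c\,m\log\frac{2(1+m)}{N_0}.
\]
\end{thm}

\begin{thm}\label{thm:match}
Let $1+m=2^L$ and $1\le N_0\le1+m$. There is a balanced prior with all $a_v\ge1/3$ such that $\Delta_\p(N,N')<0$ for all $\p\in\Theta$, $N\ge N_0$ and $N'\ge1$, and such that, for an absolute constant $C$ and all $M\ge1$,
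\[
M\sup_\p R_M(\p)\le C\,m\log\frac{2(1+m)}{N_0}.
\]
\end{thm}

\begin{remark}\rm
Thus a balanced prior with $a_v\ge\ua$ and maximum row risk $O(m/M)$ needs at least of order $m$ direct observations before one aggregated observation is always harmless. Theorem \ref{thm:stick} shows that this obstruction does not extend to all tree priors. We do not know whether it extends to all priors that are exchangeable in the rows.
\end{remark}

\section{Proofs}
Below, $c$ and $C$ denote positive constants that may change from line to line. We often use two facts. If $Z\sim\Bin(M,p)$, then $pE[1/(Z+1)]\le1/(M+1)$, and hence
\begin{equation}\label{eq:log}
pE\Big[\log\frac{Z+b'}{Z+b}\Big]\le(b'-b)_+\min\Big\{\frac{\max(1,1/b)}M,\frac1b\Big\}.
\end{equation}
Next, let $f_a(z)=H_a(z)-z+a-1/2$, so that $f_a(0)=a-1/2$ and $f_a(1)=a-3/2$. Integrating the identity $z(z-1)/(z+b)=z-b-1+b(b+1)/(z+b)$ gives
\begin{equation}\label{eq:f}
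f_a(z)=\int_{a-2}^{a-1}\frac{b(b+1)}{z+b}\,db\qquad\text{if $z\ge2$ or $a>2$}.
\end{equation}
Note that $\int_{a-2}^{a-1}b(b+1)\,db=(a-1)^2-1/6$.

\pf{Lemma \ref{lem:est}}
The Bayes estimator is the posterior mean, and the prior is conjugate. The loss is the sum of the loss for the row probabilities and the weighted losses within the rows. The latter depend only on $\X$, and collecting the factors of the former by node gives (\ref{eq:R}). By Jensen's inequality, $-E[\log(Z_i+1)]\le-\log\{(M+1)p_i\}$. Replacing $\alpha_i$ by $1$ changes the first sum in (\ref{eq:R}) downwards by at most $\min\{\log3,2(1+m)/M\}$, by (\ref{eq:log}). Applying (\ref{eq:log}) to the second sum gives (\ref{eq:Rup}).
\hfill$\Box$

\pf{Lemma \ref{lem:dec}}
We have $\Delta_\p(N,N')=R_{N+N'}-R_N$. One more observation increases $p_wE[\log(Z_w+b)]$ by $p_w^2E[h_b(Z_w)]$. Both assertions now follow from
\begin{equation}\label{eq:shift}
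(x+1)(x+2)q^2E[h_b(\Bin(x,q))]=E[H_b(\Bin(x+2,q))].
\end{equation}
For later use, (\ref{eq:shift}) also gives, with $S\sim\Bin(z,\theta)$,
\begin{equation}\label{eq:gf}
z(z-1)g_a(z-2,\theta)=\tfrac12+E[f_a(S)+f_a(z-S)]-f_{2a}(z),
\end{equation}
where the left-hand side is read as $0$ for $z\le1$.
\hfill$\Box$

\pf{Lemma \ref{lem:node}}
(i) Let $z=x+2$, $S\sim\Bin(z,\theta)$, $D=2S-z$ and $y=z+2b$, where $a-2\le b\le a-1$. Then $y\le T$ and
\[
\frac1{S+b}+\frac1{z-S+b}=4\sum_{k\ge0}\frac{D^{2k}}{y^{2k+1}}.
\]
Since $D$ is a sum of independent signs with mean $\delta$, each $E[D^{2k}]$ is a polynomial in $\delta^2$ with nonnegative coefficients. Also $E[D^2]=z+z(z-1)\delta^2$. By (\ref{eq:f}) and (\ref{eq:gf}),
\[
g_a(x,\theta)-g_a(x,1/2)\ge\{(A-2)^2-2/3\}\delta^2/T^3\ge A^2\delta^2/(2T^3).
\]
Now let $D$ be a sum of $x$ fair signs. Then $E[1/(y+D)]\ge1/y+x/y^3$ for $y>x$, so
\begin{align*}
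g_a(x,1/2)&=\frac12\int_T^{T+2}E\Big[\frac1{y+D}\Big]dy-\log\frac{T+1}T\\
&\ge-\frac12\log\Big\{1+\frac1{T(T+2)}\Big\}+\frac{x(T+1)}{T^2(T+2)^2}\ge\frac{x-A-1}{2T(T+1)(T+2)}.
\end{align*}
The bound $-1/(2A^2)$ is immediate. For $x\le A+1$, the inequality of the means gives $(x+2)(x+1)(A+1-x)\le(T+4)^3/27$. Hence $-\psi_A(x)\le(T+4)^3/\{54T(T+1)(T+2)\}$, which is at most $2/45$ since $T\ge8$.

(ii) The first term in (i) is at least $k(T)=(T-2A-4)/(2T^3)$, and $|k''(T)|\le CT^{-4}$ for $T\ge A$. The variable $T=X+A$ has mean $\mu=A(1+t)$ and variance at most $\mu$, and $P(T<\mu/2)\le e^{-\mu/8}$. Taylor's formula therefore gives $E[k(T)]\ge k(\mu)-C\mu^{-3}$. Also $E[T^{-3}]\ge\mu^{-3}$. Multiplying by $x^2q^2=A^2t^2$ gives the result.
\hfill$\Box$

\pf{Lemma \ref{lem:top}}
(i) By (\ref{eq:rec}), $U_v(z)\ge\psi_8(z-2)-\min\{0.52,10^{-6}z(z-1)\}$. We have $\psi_8(0)=-1/80$, so $U_v(2)\ge-1/62$. For $x\ge9$, we have $\psi_8(x)\ge\{1-33/(x+8)\}/2$. Thus $U_v(z)$ is at least $-2/45-0.01$ for $z\le100$, at least $0.34-0.25$ for $100\le z\le500$, and at least $0.46-0.52$ for $z\ge500$. All three numbers exceed $-1/16$.

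(ii) Let $f=f_{1/3}$. Then $f(0)=-1/6$, $f(1)=-7/6$ and $f(2)=2\log4-13/6>7/12+1/62$. For $b<0$ and $z+b>0$ we have $b(b+1)/(z+b)\ge b(b+1)/(z-1)$. So (\ref{eq:f}) gives $f(z)\ge5/\{18(z-1)\}$ for $z\ge2$. Splitting (\ref{eq:f}) at $b=-1$ also gives
\[
f_{2/3}(z)\le\frac{11/162}{z-4/3}-\frac{20/162}{z-1/3}\le0,\qquad z\ge3.
\]
By (\ref{eq:rec}) and (\ref{eq:gf}), with $S\sim\Bin(z,\theta)$,
\[
U_o(z)\ge\tfrac12+E[(f+U_{o0})(S)+(f+U_{o1})(z-S)].
\]
Let $I=\min(S,z-S)$. If $z=3$, the bracket is at least $-1/6$ when $I=0$ and at least $-7/12$ when $I=1$. Since $P(I=1)\le3/4$, we get $U_o(3)\ge1/48$.

Let $z\ge4$. The smaller count contributes at least $-1/6-1_{\{I=1\}}+(3/4)1_{\{I=2\}}$, and the larger count at least $5/\{18(z-1)\}-1/16$. Hence
\[
U_o(z)\ge\frac{13}{48}+\frac5{18(z-1)}-\Big\{P(I=1)-\frac34P(I=2)\Big\}.
\]
It suffices to show that the term in braces is at most $0.26z/(z-1)$. If $z=4$, it equals $4s-12.5s^2\le0.32$, where $s=\theta(1-\theta)$. If $z\ge5$, it equals $e(\theta)+e(1-\theta)$, where
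\[
e(\theta)=\frac z{z-1}\Big(y-\frac38y^2\Big)\Big(1+\frac y{z-1}\Big)^{-z},\qquad y=\frac{(z-1)\theta}{1-\theta}.
\]
We have $e(\theta)\le0$ for $y\ge8/3$, and in particular for $\theta\ge1/2$. For $2\le y\le8/3$, the product of the last two factors is at most $1/6$. For $y\le2$, the inequality $\log(1+u)\ge2u/(2+u)$ shows that this product is at most $(y-3y^2/8)e^{-y}\le e^{-2/3}/2<0.26$.
\hfill$\Box$

\pf{Theorem \ref{thm:stick}}
We call the nodes in the last line of (\ref{eq:prior}) the tail. To prove (i), we bound $U$ on the tail by a constant and then show that the preceding $J$ nodes absorb this constant.

{\it Step 1: two estimates.} If $Z\sim\Bin(z,q)$, $z\ge3$ and $b\ge1/2$, then
\begin{equation}\label{eq:leaf}
E[H_b(Z)-Z]\ge-\min\{E[Z],\,b-1/20\}.
\end{equation}
The first bound holds because $H_b\ge0$. The second is equivalent to $E[f_b(Z)]\ge-0.45$. Put $y=b-1/2$. Since $h_b(x)\ge1/(x+b+1/2)$, we have $f_b(k)\ge y(y-1)/(k+y-1)$ for $k\ge2$. If $y\ge1$, then $f_b\ge0$. If $y<1$, then $f_b(1)=y-1$ and $f_b(k)\ge-y(1-y)$ for $k\ne1$. As $P(Z=1)\le4/9$, we get $E[f_b(Z)]\ge-(1-y)(4+5y)/9\ge-0.45$.

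Next let $b'\ge\max(b,1)$. Differentiating in $b$ gives
\[
H_b(k)-H_{b'}(k)\ge(b'-b)\frac{k(k-1)}{(k+b')^2}\ge(b'-b)\Big(1-\frac{3b'}{k+1}\Big).
\]
Therefore,
\begin{equation}\label{eq:edge}
E[H_b(Z)-H_{b'}(Z)]\ge(b'-b)(1-3b'/E[Z])_+ .
\end{equation}

{\it Step 2: the tail.} Suppose that the tail has $s\ge1$ nodes. Put $b_j=a+1+\varepsilon j$ and $A_j=a+b_j$. Let $n_1,\dots,n_{s+1}$ be the counts of its rows and let $t_j=n_{j+1}+\dots+n_{s+1}$. At the first node of the tail,
\begin{align*}
U(z)={}&\{z-H_{A_1}(z)\}+\sum_{j=1}^sE[H_a(n_j)-n_j]\\
&+\sum_{j=1}^{s-1}E[H_{b_j}(t_j)-H_{A_{j+1}}(t_j)]+E[H_{b_s}(t_s)-t_s].
\end{align*}
The first term is nonnegative because $A_1\ge1$, and so is each term of the second sum. In particular, $U(2)\ge-2$.

Let $z\ge3$, and let $I$ be the least $j\ge1$ such that $j=s$ or $E[t_j]<120aA_{j+1}$. For $j<I$, (\ref{eq:leaf}) and (\ref{eq:edge}) show that the $j$th terms of the two sums total at least $-(a-1/20)+(a-1/40)=1/40$. Row $I$ contributes at least $-a$. The later rows contribute at least $-E[t_I]$ if $I<s$, and at least $-b_s$ if $I=s$. Since $120a\varepsilon\le1/40$,
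\[
U(z)\ge\frac{I-1}{40}-a-120a\{2a+1+\varepsilon(I+1)\}\ge-500a^2.
\]

{\it Step 3: absorption.} Let $A=1000$, $u(z)=\min\{0.4,z(z-1)/A^2\}$ and $\eta=4\cdot10^{-7}$. We claim that, for $z\ge2$ and all $\theta$,
\begin{equation}\label{eq:super}
z(z-1)g_{500}(z-2,\theta)-E[u(\Bin(z,1-\theta))]\ge-u(z)+\eta.
\end{equation}
Put $x=z-2$. If $x\ge A+2$, then $u(z)=0.4$ and $\psi_A(x)\ge1/\{8(2A+2)\}\ge\eta$, so (\ref{eq:super}) holds. If $x\le A+1$, then $A^2/(2T^3)\ge1.5/A^2$, while $(1-\theta)^2\le0.3+1.5\delta^2$. By Lemma \ref{lem:node}(i), the left-hand side is at least $\psi_A(x)-0.3z(z-1)/A^2$. This is at least $-0.8z(z-1)/A^2$ and also at least $-0.35$, which proves (\ref{eq:super}).

Suppose that $U_{i+1}(z)\ge-u(z)-d$ for all $z\ge2$, where $d\ge0$ and $2\le i\le J+1$. By (\ref{eq:rec}) and (\ref{eq:super}), the same holds for $U_i$ with $d$ replaced by $(d-\eta)_+$. We may start with $d=500a^2$ at the tail, or with $d=0$ at the last row if there is no tail. Since $J\eta\ge500a^2$, we obtain $U_2\ge-u$ whenever node $2$ exists. Lemmas \ref{lem:top} and \ref{lem:dec} now give (i).

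{\it Step 4: the risk bounds.} By (\ref{eq:R}),
\[
R_M-R_M^{(a)}=\log\frac{M+2/3}{M+a(1+m)}+\sum_ip_iE\Big[\log\frac{Z_i+a}{Z_i+\alpha_i}\Big]+\sum_{v\ne o}p_vE\Big[\log\frac{Z_v+A_v}{Z_v+\alpha_v}\Big].
\]
Rows in the tail have $\alpha_i\ge a$. Tail nodes other than the first have $A_v-\alpha_v=a+\varepsilon$ and $\alpha_v\ge1$. At most $2J+5$ other terms occur in the sums. By (\ref{eq:log}), the two sums total at most $\{C+(a+\varepsilon)m\}/M$. The inequality $\log(1+y)\ge y-y^2/2$ with $y=a(1+m)/M$ then gives (ii). If $\varepsilon>0$, the last sum in (\ref{eq:Rup}) is at most $C'\sum_{j=1}^m1/(M+j)$, which gives (iii).
\hfill$\Box$

\pf{Lemma \ref{lem:path}}
(i) Let $y_-(u)=(1-e^{-2u})/2$ and $y_+(u)=1-e^{-u}$, so that $y_+-y_-=y_+^2/2$. Frullani's integral for the logarithm gives
\begin{equation}\label{eq:lap}
\frac{r_a(\mu)}\mu=\int_0^\infty\frac{e^{-2au}}u\int_{y_-(u)}^{y_+(u)}e^{-\mu y}\,dy\,du=\int_0^1e^{-\mu y}\sigma_a(y)\,dy.
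\end{equation}
Here $\sigma_a(y)=e_{2a}(y)-e_a(2y)\ge0$, where
\[
e_a(y)=\int_{-\log(1-y)}^\infty\frac{e^{-au}}u\,du\quad(0<y<1),\qquad e_a(y)=0\quad(y\ge1).
\]
This proves complete monotonicity. For $u\le1$ we have $u/3\le y_-\le y_+\le u$, so this range contributes a quantity of order $(\mu+a)^{-2}$ to (\ref{eq:lap}). The range $u>1$ contributes at most $Ce^{-2a-\mu/3}$. This proves (i). Substituting $u=s/(\mu+2a)$ and using dominated convergence, we also obtain
\begin{equation}\label{eq:gauss}
r_a(\mu)\sim\frac\mu{2(\mu+2a)^2}\qquad\text{as }\mu+a\to\infty.
\end{equation}

(ii) Suppose that the inequality fails with $C=k$ for some $Q_k$ and $\lambda_k$, for each $k=1,2,\dots$. Let $F_k(z)=Q_k(\lambda_kz)/Q_k(\lambda_k)$. By (i), $F_k(z)/z$ is completely monotone and $F_k(z)\le C\max(z,1/z)$. By Montel's theorem, a subsequence converges locally uniformly on the right half-plane to an analytic $F$. Since $\int_1^2|\{zF_k(z)\}''|\,dz\le F_k(2)/k\to0$, the function $zF(z)$ is affine. Also $F(1)=1$ and $F(2)\ge3/4$. Hence
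\begin{equation}\label{eq:F}
F(z)=c_1+c_2/z,\qquad c_1\ge1/2,\quad c_2\ge0.
\end{equation}
By (i), $Q_k(\lambda_k)$ is bounded, so we may assume that it converges. We derive a contradiction in each of two cases.

{\it Case 1: the limit is positive.} Shift the index $\ell$ so that $\lambda_k\in[1,2)$, and set $a_\ell=\infty$ for the missing indices, with $r_\infty=e_\infty=0$. Along a subsequence, $\lambda_k$ converges and each parameter converges to some $a_j\in[\ua,\infty]$, $j\in\mathbb Z$. By (i) and dominated convergence, $\sum_jr_{a_j}(2^{-j}s)$ is a nonzero linear combination of $1$ and $1/s$. By (\ref{eq:lap}) and the uniqueness of Laplace transforms, $\sum_j\sigma_{a_j}(2^jy)$ is a nonzero affine function of $y>0$.

Consider this sum near $y=2^{-j}$. The terms with index greater than $j$ vanish. The terms with index less than $j-1$ have an analytic sum. Indeed, $\sigma_a(y)$ is the integral of $e^{-2au}/u$ from $-\log(1-y)$ to $-\frac12\log(1-2y)$. On the sector $|y|\le1/3$, $|\arg y|\le\pi/8$, this segment has length at most $C|y|^2$ and satisfies ${\rm Re}\,u\ge c|y|$. So $\sigma_a$ is analytic there, with $|\sigma_a(y)|\le C|y|$ uniformly in $a$.

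The two remaining terms equal $(e_{2a_j}-e_{a_{j-1}})(2^jy)$ plus an analytic function. Thus $e_{2a_j}-e_{a_{j-1}}$ is analytic at $1$. It vanishes to the right of $1$, hence also just to the left, and so $a_{j-1}=2a_j$. This holds for all $j\in\mathbb Z$. Then $a_j=2^ia_{j+i}\ge2^i\ua$ for every $i\ge0$, so all $a_j=\infty$ and the sum is zero. This is a contradiction.

{\it Case 2: the limit is zero.} Put $\mu_\ell=2^{-\ell}\lambda_k$ and $x_\ell=2a_\ell/\mu_\ell$. By (i), $\min\{\mu_\ell,1/(\mu_\ell+a_\ell)\}\to0$ uniformly in $\ell$. Use (\ref{eq:lap}) when $\mu_\ell$ is small and (\ref{eq:gauss}) otherwise. For fixed $z>0$, this gives
\[
\frac{r_{a_\ell}(z\mu_\ell)}{r_{a_\ell}(\mu_\ell)}=\{1+o(1)\}\frac{z(1+x_\ell)^2}{(z+x_\ell)^2}
\]
uniformly in $\ell$. Let $\pi_k$ be the probability measure that puts mass $r_{a_\ell}(\mu_\ell)/Q_k(\lambda_k)$ at $x_\ell$, and let $\pi$ be a weak limit point on $[0,\infty]$. Then
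\[
F(z)/z=\int(1+x)^2(z+x)^{-2}\,\pi(dx).
\]
Letting $z\to\infty$ in (\ref{eq:F}) shows that $\pi(\{\infty\})=0$. This transform is an iterated Laplace transform, so it determines the measure. Hence $(1+x)^2\pi(dx)=c_1\,dx+c_2\delta_0(dx)$.

On the other hand, by (i), the masses of the points $x_\ell\le b$ are proportional to $2^\ell$ up to factors depending only on $b$ and $\ua$. For every $q$, the $q$ points with the largest $\ell$ therefore carry all but $C_b2^{-q}$ of the mass of $\pi_k$ on $[0,b]$. It follows that $\pi$ is purely atomic, which contradicts $c_1>0$.
\hfill$\Box$

\pf{Theorem \ref{thm:lower}}
Constants in this proof depend only on $\ua$. The row risk is a sum of nonnegative risks, one for each node, and it extends continuously to the closed simplex. Put mass $2^{1-L}$ on one leaf of each sibling pair. A node of depth $L-1$ then contributes $p_vE[\log\{(Z_v+2a_v)/(Z_v+a_v)\}]\sim a_v/M$. This proves the first inequality.

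For the second, we use the principle that a nonnegative function with bounded second derivative dominates a multiple of its squared gradient (Glaeser (1963)). We apply it to the risk reduction at the uniform distribution.

{\it Step 1: Poisson sampling.} Let $\lambda\ge4N_0$ and $|\xi_i|\le1/2$. Give row $i$ the intensity $\nu_i=2^{-L}\lambda(1+\xi_i)$, and put $p_i=\nu_i/\nu_o$. Let $\tilde H_a(\mu)=E[H_a(P_\mu)]=\mu^2E[h_a(P_\mu)]$. Then
\[
\mathcal U:=E[U_o(P_{\nu_o})]=\sum_v\{\tilde H_{a_v}(\nu_{v0})+\tilde H_{a_v}(\nu_{v1})-\tilde H_{2a_v}(\nu_v)\}.
\]
By assumption, $U_o(z)\ge0$ for $z\ge N_0+2$. For every $z$,
\[
U_o(z)\ge-z(z-1)h_{2\ua}(0)\sum_vp_v^2\ge-Cz(z-1),
\]
because $p_v\le3\cdot2^{-|v|}$. As $\nu_o\ge2N_0$, we get
\begin{equation}\label{eq:Ulow}
\mathcal U\ge-C\nu_o^2P(P_{\nu_o}<N_0)\ge-C\nu_o^2e^{-\nu_o/8}\ge-C.
\end{equation}

{\it Step 2: expansion in $\xi$.} A completely monotone function $F$ satisfies $\mu^k|F^{(k)}(\mu)|\le C_kF(\mu/2)$. The function $E[h_a(P_\mu)]$ is completely monotone by Frullani's integral and is at most $C/\mu$. Hence $|\tilde H_a''(\mu)|\le C/\mu$. Put
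\[
G_a(\mu)=2\tilde H_a(\mu/2)-\tilde H_{2a}(\mu)=-\mu^2r_a'(\mu).
\]
By Lemma \ref{lem:path}(i), $|G_a'(\mu)|+\mu|G_a''(\mu)|\le C\mu/(1+\mu)^2$.

Let $\mu_v=2^{-|v|}\lambda$ and let $\xi_v$ be the average of the $\xi_i$ below $v$, so that $\nu_v=\mu_v(1+\xi_v)$. The term of $\mathcal U$ indexed by $v$ is at most
\[
G_{a_v}(\mu_v)+G_{a_v}'(\mu_v)\mu_v\xi_v+C\mu_v\Big\{\frac{\mu_v}{(1+\mu_v)^2}\xi_v^2+(\xi_{v0}-\xi_{v1})^2\Big\}.
\]
Write $\langle\cdot\rangle$ for the average over rows. For each $\ell$ we have $\sum_{|v|=\ell}2^{-\ell}\xi_v^2\le\langle\xi^2\rangle$. By orthogonality of the Haar functions, $\sum_v2^{-|v|}(\xi_{v0}-\xi_{v1})^2\le4\langle\xi^2\rangle$.

Let $Q_i(\lambda)=\sum_{v\text{ above }i}r_{a_v}(\mu_v)$ and $\bar Q=\langle Q_i\rangle$, and put
\[
\Psi_i(\lambda)=\sum_{v\text{ above }i}G_{a_v}'(\mu_v)=-\lambda\{\lambda Q_i(\lambda)\}''.
\]
Both $Q_i$ and $|\Psi_i|$ are bounded by a constant. Summing over $v$ gives
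\[
\mathcal U\le\lambda\{-\lambda\bar Q'(\lambda)+\langle\Psi\xi\rangle+C\langle\xi^2\rangle\}.
\]
Choose $\xi_i=-c\Psi_i$ with $c$ small and use (\ref{eq:Ulow}). For a suitable constant $C_1$, the function $\Phi(\lambda)=\bar Q(\lambda)+C_1/\lambda$ then satisfies
\begin{equation}\label{eq:grad}
-\lambda\Phi'(\lambda)\ge c\langle\Psi(\lambda)^2\rangle,\qquad\lambda\ge4N_0.
\end{equation}

{\it Step 3: forced decay.} For $\lambda\ge4N_0$, let $d=\Phi(\lambda)-\Phi(2\lambda)$, so that $0\le d\le C$. Average Lemma \ref{lem:path}(ii) over the rows. By the Cauchy-Schwarz inequality and (\ref{eq:grad}),
\[
\Phi(2\lambda)\le\frac34\Phi(\lambda)+C\int_\lambda^{2\lambda}\langle|\Psi(s)|\rangle\frac{ds}s\le\frac34\Phi(\lambda)+C\sqrt d.
\]
Hence $\Phi(\lambda)\le4d+C\sqrt d\le C\sqrt d$, and so $1/\Phi(2\lambda)-1/\Phi(\lambda)\ge c$. Iterating, and using the monotonicity of $\Phi$, we obtain
\[
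\bar Q(\lambda)\le C/\log(\lambda/N_0),\qquad\lambda\ge4N_0.
\]
Let $\bar a$ be the mean of the $a_v$ at depth $L-1$. At least half of these are at most $2\bar a$. At $\lambda=8(1+m)\bar a/\ua$, Lemma \ref{lem:path}(i) therefore gives $\bar Q(\lambda)\ge c/\bar a$. Since $\lambda\ge8(1+m)$, it follows that $\bar a\ge c\log\{8(1+m)/N_0\}$.
\hfill$\Box$

\pf{Theorem \ref{thm:match}}
Let $K\ge1000$ be an absolute constant to be chosen. Call a complete subtree {\it standard} if its parameters are as follows. The top node has level $1$ and parameter $4$. A node of level $\ell\ge2$ has $a_v=K\ell\gamma_v$, where $\gamma_v=1$ at level $2$ and
\[
\gamma_{v0}=(\gamma_v+1)/2,\qquad\gamma_{v1}=(\gamma_v+2)/2.
\]
Then $1\le\gamma_v\le2$. These factors are the bit-reversed fractions of van der Corput (1935), shifted by $1$. Their purpose is to turn a sum over a subtree into a sum over an arithmetic progression.

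{\it Step 1: a potential.} For $s>0$ and $1\le\gamma\le2$, let $W(s,\gamma)=\sum_{i\ge0}\phi(s/(\gamma+i))$. Separating $i=0$, odd $i$ and even $i\ge2$ gives
\begin{equation}\label{eq:W}
W(s,\gamma)=\phi(s/\gamma)+W\Big(\frac s2,\frac{\gamma+1}2\Big)+W\Big(\frac s2,\frac{\gamma+2}2\Big).
\end{equation}
We have $\phi(s/y)=(s^2/2)\int_0^\infty(su-1)ue^{-(s+y)u}\,du$. Let $\beta_\gamma(u)=e^{-(\gamma-1)u}u/(e^u-1)$. Summing and integrating by parts, we get
\[
W(s,\gamma)=\frac{s^2}2\int_0^\infty ue^{-su}\beta_\gamma'(u)\,du,\qquad
-s\frac{\partial W}{\partial s}=\frac{s^2}2\int_0^\infty u^2e^{-su}\beta_\gamma''(u)\,du.
\]
The function $\beta_1(u)=(u/2)\coth(u/2)-u/2$ is positive, with $-1/2\le\beta_1'<0$ and $\beta_1''>0$ on $[0,\infty)$. Hence $\beta_\gamma'<0$ and $e^{-u}\beta_1''(u)\le\beta_\gamma''(u)\le Ce^{-u/2}$. It follows that, uniformly in $\gamma$,
\begin{equation}\label{eq:Wprop}
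W\le0,\qquad W(s,1)\ge-1/4,\qquad-s\,\partial W/\partial s\asymp\omega(s).
\end{equation}

{\it Step 2: the top node of a standard subtree is mild.} Fix an internal node $w$ of level $2$ and an integer $x\ge1$. For $v$ below or equal to $w$, let $q_v=p_v/p_w$, and let $s_v=xq_v/(2K\ell)$ if $v$ has level $\ell$. Let $\Sigma_v$ be the sum of $x^2q_u^2E[g_{a_u}(\Bin(x,q_u),\theta_u)]$ over the internal nodes $u$ of the subtree with top node $v$. By (\ref{eq:shift}), $U_w(x+2)=(x+1)(x+2)\Sigma_w/x^2$.

We show by induction from the leaves that $\Sigma_v\ge W(s_v,\gamma_v)$. At a leaf this holds because $W\le0$. At an internal node, put $t=s_v/\gamma_v$, $\delta=2\theta_v-1$ and $\kappa=(1+|\delta|)\ell/(\ell+1)\in[2/3,2]$. Both children have $s$-value at most $\kappa s_v/2$, and $\log\kappa\le|\delta|-1/(\ell+1)$. By (\ref{eq:Wprop}), there are absolute constants $c_2,C_2>0$ such that
\[
\Sigma_{v0}+\Sigma_{v1}\ge W(s_v/2,\gamma_{v0})+W(s_v/2,\gamma_{v1})+\Big(\frac{c_2}{\ell+1}-C_2|\delta|\Big)\omega(t).
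\]
By Lemma \ref{lem:node}(ii) and (\ref{eq:W}),
\begin{align*}
\Sigma_v-W(s_v,\gamma_v)&\ge\Big(\frac{c_2}{\ell+1}-C_2|\delta|+\frac{A_v\delta^2}2-\frac{C_0}{A_v}\Big)\omega(t)\\
&\ge\Big(\frac{c_2}{\ell+1}-\frac{C_0+C_2^2/2}{2K\ell}\Big)\omega(t).
\end{align*}
This is nonnegative once $K$ is large enough, which completes the induction.

Thus $\Sigma_w\ge-1/4$, and $U_w(z)\ge-0.26$ for $z\ge102$. For every $z$, Lemma \ref{lem:node}(i) gives
\[
U_w(z)\ge-z(z-1)\sum_{\ell\ge2}\frac1{2(2K\ell)^2}\ge-10^{-6}z(z-1).
\]
Hence $U_w(z)\ge-\min\{0.26,10^{-6}z(z-1)\}$, and Lemma \ref{lem:top}(i) shows that the top node is mild.

{\it Step 3: the prior.} If $N_0<200$, put $\ell_0=1$, take $a_o=1/3$, and attach standard subtrees at depth $1$. Dominance for all $N\ge1$ follows from Lemmas \ref{lem:top}(ii) and \ref{lem:dec}.

If $N_0\ge200$, choose $k=2^{\ell_0}\ge2$ with $100k\le N_0<200k$. Take $a_v=2^{\ell_0-|v|+1}$ for $|v|<\ell_0$, and attach standard subtrees at depth $\ell_0$. Summed over the $k-1$ upper nodes, the $f$-terms in (\ref{eq:gf}) telescope. By (\ref{eq:f}), $f_4\ge0$ and $f_{4k}(z)\le16k^2/z$. So for $z\ge N_0$,
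\[
U_o(z)\ge\frac{k-1}2-\frac{16k^2}z-\frac k{16}>0,
\]
and dominance follows from Lemma \ref{lem:dec}.

In both cases $A_o\le4(1+m)$, and $A_v=\alpha_v$ for $0<|v|<\ell_0$. The remaining $A_v$ sum to at most $C(1+m)(L-\ell_0)$. Since $2^{L-\ell_0}\le200(1+m)/N_0$, the risk bound follows from (\ref{eq:Rup}).
\hfill$\Box$

\end{document}
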